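# A short proof of the error bound for regularized reconstruction in generalized Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Griebel, Rieger and Zwicknagl proved a uniform error bound for regularized reconstruction with a truncated and inexactly evaluated reproducing kernel on a metric measure space. We derive this bound directly from the assumptions on the heat kernel. The proof rests on the diagonal dominance of heat kernel matrices at small times. Beyond elementary Hilbert space theory, it uses only the spectral theorem and Gershgorin's theorem. It needs fewer hypotheses than the original proof and shows that a larger evaluation error can be tolerated.

**Keywords** Reproducing kernels · Heat kernels · Sampling inequalities · Kernel truncation · Regularization

**Mathematics Subject Classification** 41A17 · 41A25 · 46E22 · 65D12

## 1 Introduction

This article concerns the recovery of a function from scattered values on a metric measure space $(M,\rho,\mu)$ whose smoothness spaces are defined by a nonnegative self-adjoint operator $\mathcal D$. The framework is due to Coulhon, Kerkyacharian and Petrushev [6]. If $d$ is the doubling exponent and $\sigma>d/2$, then the Besov space $\mathcal B^\sigma_{2,2}(M;\mathcal D)$, with norm $\|\cdot\|_\sigma$, has a reproducing kernel. This kernel is an infinite series. In a computation it is replaced by a partial sum $K^{(\sigma,L)}$, and the partial sum by an approximation $K_\varepsilon$ of accuracy $\varepsilon$.

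Given the values $\mathbf y=f|_{X_N}$ on $X_N=\{x_1,\dots,x_N\}$, one then computes

$$
\hat g_\varepsilon=\sum_{n=1}^N c_nK_\varepsilon(\cdot,x_n),\qquad\text{where}\quad \big((K_\varepsilon(x_n,x_m))_{n,m}+\alpha\,\mathrm{Id}\big)\mathbf c=\mathbf y. \tag{1}
$$

Let $h$ be the fill distance and $q_{X_N}$ the separation distance of $X_N$. The analysis of Griebel, Rieger and Zwicknagl culminates in [8, Theorem 9]: if $L\ge\log_b(C/q_{X_N})$, where $b>1$ is the dilation factor of the series, and if $\alpha>N\varepsilon$, then

$$
\|f-\hat g_\varepsilon\|_\infty\le C\big(h^{\sigma-d/2}+\sqrt\alpha\big)\|f\|_\sigma+\varepsilon\Big(\frac N\alpha+\tilde C\,\frac{N^2\alpha^{-2}}{1-N\varepsilon\alpha^{-1}}\Big)\frac{|\mathbf y|}{\sqrt N}. \tag{2}
$$

Here $|\cdot|$ is the Euclidean norm.

The proof in [8] draws on a substantial part of [6]: localization of smooth spectral multipliers, Nikolskii and Hölder inequalities for spectral spaces, embedding theorems, and lower bounds for the kernels of spectral windows. From these it builds Riesz bases in $L^p$, a band-limited interpolant and a polynomial reproduction. It finishes with a representer theorem and a perturbation theorem for linear systems.

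We prove (2) without any of these tools. The one substantial estimate is that heat kernels centered at well separated points are almost orthogonal (Lemma 2). It leads to a sampling inequality, and it shows that truncation loses at most half of the quadratic form of the kernel matrix. Multiplying the system (1) by $\mathbf c^T$ then gives (2), together with the bound

$$
\|f-\hat g_\varepsilon\|_\infty\le C\Big(h^{\sigma-d/2}+\frac{\alpha}{\sqrt{\alpha-N\varepsilon}}\Big)\|f\|_\sigma. \tag{3}
$$

Several ideas are taken from earlier work. The use of sampling inequalities for smoothing schemes follows Wendland and Rieger [15] and, for truncated kernels, [7, 8]. Comparing a combination of point evaluations with its part below frequency $C/q_{X_N}$ goes back to Narcowich and Ward [12]; see also [13]. Bounding coefficients by diagonal dominance, and then the high frequencies by the coefficients, is the method of Mhaskar and his coauthors [4, 5, 10, 11], which [8] also follows. Those papers apply it to smoothly filtered kernels, whose localization has to be proved. We apply it to the heat kernel, whose localization is a hypothesis. Matrix inequalities as a criterion for approximate kernel ridge regression appear in [1], for the in-sample risk. More recent inverse estimates [9, 14] concern Euclidean domains and manifolds. We know of no proof of (2) on doubling spaces other than that of [8].

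Section 2 contains the assumptions and the heat kernel estimates, and Section 3 constructs the reproducing kernel. The sampling inequality is proved in Section 4 and the truncation estimate in Section 5. Section 6 combines them to prove (2) and (3).

## 2 Notation and auxiliary results

All functions are real valued. We write $\|\cdot\|_2$ and $(\cdot,\cdot)_2$ for the norm and inner product of $L^2(M;d\mu)$, and $\|\cdot\|_\infty$ for the supremum norm. The positive constants $c$ and $C$ depend only on $\sigma$, $b$ and the constants in the assumptions below.

### 2.1 Metric measure spaces and point sets

Let $(M,\rho)$ be a locally compact separable metric space with a Radon measure $\mu$. Let $V(x,r)$ be the measure of the open ball $B(x,r)$. We assume doubling and non-collapsing:

$$
0<V(x,2r)\le2^dV(x,r)<\infty\quad(x\in M,\ r>0),\qquad \inf_{x\in M}V(x,1)>0. \tag{4}
$$

Iteration gives

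$$
V(x,\lambda r)\le(2\lambda)^dV(x,r)\quad(\lambda\ge1),\qquad V(x,r)\ge cr^d\quad(r\le1). \tag{5}
$$

For a set $X_N=\{x_1,\dots,x_N\}$ of distinct points, put

$$
h:=\sup_{x\in M}\min_n\rho(x,x_n),\qquad q_{X_N}:=\min_{n\ne m}\rho(x_n,x_m),\qquad q:=\min\{1,q_{X_N}\},
$$

with $q:=1$ if $N=1$. For $\mathbf a\in\mathbb R^N$ and continuous $g$, put

$$
z_{\mathbf a}(g):=\sum_{n=1}^Na_ng(x_n),\qquad |\mathbf a|_r^2:=\sum_{n=1}^N\frac{a_n^2}{V(x_n,r)}.
$$

By (5),

$$
|\mathbf a|_{r/\lambda}\le(2\lambda)^{d/2}|\mathbf a|_r\qquad(\lambda\ge1). \tag{6}
$$

### 2.2 Heat kernels

Let $\mathcal D\ge0$ be self-adjoint on $L^2(M;d\mu)$. Suppose that $P_t=e^{-t\mathcal D}$ has a heat kernel $p_t\ge0$. We use its continuous version, for which symmetry and the identity $p_{t+s}(x,y)=(p_t(x,\cdot),p_s(y,\cdot))_2$ hold pointwise. For a fixed $\gamma>0$, set

$$
G_r(x,y):=\frac{\exp(-2\gamma\rho(x,y)^2/r^2)}{\sqrt{V(x,r)V(y,r)}}.
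$$

As in [8, (13)–(15)], we assume that for some $\alpha_H>0$ and all $0<r\le1$,

$$
p_{r^2}(x,y)\le CG_r(x,y), \tag{7}
$$

$$
|p_{r^2}(x,y)-p_{r^2}(x',y)|\le C\big(\rho(x,x')/r\big)^{\alpha_H}G_r(x,y)\qquad\text{if }\rho(x,x')\le r, \tag{8}
$$

$$
\int_Mp_{r^2}(x,y)\,d\mu(y)=1. \tag{9}
$$

**Lemma 1** *Let $x\in M$, $\Lambda\ge0$ and $0<r\le1$. Then*

$$
\int_{\rho(x,y)\ge\Lambda r}G_r(x,y)\,d\mu(y)\le Ce^{-\gamma\Lambda^2},
$$

*and, if $r\le q$,*

$$
\sum_{n:\ \rho(x,x_n)\ge\Lambda r}e^{-2\gamma\rho(x,x_n)^2/r^2}\le Ce^{-\gamma\Lambda^2}.
$$

*Proof* For $k\ge1$, let $\mathcal A_k:=\{y:(k-1)r\le\rho(x,y)<kr\}$. If $y\in\mathcal A_k$, then $B(y,r/2)\subset B(x,2kr)\subset B(y,3kr)$. Hence (5) gives

$$
V(x,2kr)\le Ck^d\min\{V(x,r),V(y,r/2)\}.
$$

It follows that the integral of $(V(x,r)V(y,r))^{-1/2}$ over $y\in\mathcal A_k$ is at most $Ck^d$. If $r\le q$, the balls $B(x_n,r/2)$ are disjoint, so it also follows that $\mathcal A_k$ contains at most $Ck^d$ points of $X_N$. Both expressions in the lemma are therefore bounded by $Ce^{-\gamma\Lambda^2}\sum_{k\ge1}k^de^{-\gamma(k-1)^2}$. □

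Taking $\Lambda=0$ and using (8), we obtain for bounded $f$

$$
|P_{r^2}f(x)-P_{r^2}f(x')|\le C\big(\rho(x,x')/r\big)^{\alpha_H}\|f\|_\infty\qquad\text{if }\rho(x,x')\le r\le1. \tag{10}
$$

The function $G_r(x,\cdot)$ is integrable and, by (5), bounded. It thus lies in $L^2$, and (8) shows that $P_tv$ is continuous for $v\in L^2$ and $0<t\le1$. We have

$$
z_{\mathbf a}(P_{r^2/2}v)=(u_{\mathbf a,r},v)_2,\qquad\text{where}\quad u_{\mathbf a,r}:=\sum_{n=1}^Na_n\,p_{r^2/2}(x_n,\cdot). \tag{11}
$$

**Lemma 2** *There is a constant $\theta\in(0,1]$ such that, for all $X_N$ and all $\mathbf a\in\mathbb R^N$,*

$$
\|u_{\mathbf a,r}\|_2\le C|\mathbf a|_r\quad\text{if }0<r\le q,\qquad\quad \|u_{\mathbf a,r}\|_2\ge c|\mathbf a|_r\quad\text{if }0<r\le\theta q.
$$

*Proof* By the semigroup identity, $\|u_{\mathbf a,r}\|_2^2$ is the quadratic form of the symmetric matrix

$$
H_{nm}:=\sqrt{V(x_n,r)V(x_m,r)}\;p_{r^2}(x_n,x_m)
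$$

at the vector $(a_nV(x_n,r)^{-1/2})_n$, which has length $|\mathbf a|_r$. By (7) and Lemma 1 with $\Lambda=q/r$,

$$
H_{nn}\le C,\qquad \sum_{m\ne n}|H_{nm}|\le Ce^{-\gamma q^2/r^2}.
$$

The diagonal is bounded below by a standard argument, cf. [2]. By (7), (9) and Lemma 1, there is a constant $\Lambda_0\ge1$ such that $p_{r^2/2}(x_n,\cdot)$ has mass at least $1/2$ in $B(x_n,\Lambda_0r)$. The Cauchy–Schwarz inequality and (5) give

$$
\tfrac14\le V(x_n,\Lambda_0r)\,\|p_{r^2/2}(x_n,\cdot)\|_2^2=V(x_n,\Lambda_0r)\,p_{r^2}(x_n,x_n)\le(2\Lambda_0)^dH_{nn}.
$$

By Gershgorin's theorem, all eigenvalues of $H$ are at most $C$, and they are at least $\frac18(2\Lambda_0)^{-d}$ once $r/q$ is small enough. □

## 3 The Besov space and its reproducing kernel

Fix $\sigma>d/2$ and $b>1$. The norm used in [8] is built from smooth functions $\phi,\psi:[0,\infty)\to[0,1]$ such that $\phi=1$ on $[0,1]$, $\phi=0$ on $[b,\infty)$ and $\phi(\xi)^2+\sum_{\ell\ge1}\psi(b^{-\ell}\xi)^2=1$. With $\tilde\psi(\xi):=\xi^\sigma\psi(\xi)$, it is

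$$
\|f\|_\sigma^2:=b^{2\sigma}\|\phi(\sqrt{\mathcal D})f\|_2^2+\sum_{\ell\ge1}b^{2\sigma\ell}\|\tilde\psi(b^{-\ell}\sqrt{\mathcal D})f\|_2^2 .
$$

The Hilbert space $\mathcal B:=\mathcal B^\sigma_{2,2}(M;\mathcal D)$ consists of all $f\in L^2$ for which this is finite. We write $(\cdot,\cdot)_\sigma$ for its inner product. The squared multipliers add up to $w(\xi):=b^{2\sigma}\phi(\xi)^2+\xi^{2\sigma}(1-\phi(\xi)^2)$, so the spectral theorem gives

$$
\|f\|_\sigma=\|w(\sqrt{\mathcal D})^{1/2}f\|_2,\qquad c(1+\xi)^{2\sigma}\le w(\xi)\le C(1+\xi)^{2\sigma}. \tag{12}
$$

Nothing else about the norm will be used.

Let $\Pi_R:=\mathbf 1_{[0,R]}(\sqrt{\mathcal D})$. Its range is the spectral space $\Sigma_{[0,R]}$, and it is an orthogonal projection both in $L^2$ and in $\mathcal B$. By (12),

$$
\|g\|_2\le CR^{-\sigma}\|g\|_\sigma\qquad\text{if }\Pi_Rg=0. \tag{13}
$$

**Lemma 3** *Every $g\in\mathcal B$ has a continuous representative, and*

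$$
|z_{\mathbf a}(g)|\le C|\mathbf a|_r\big(\|g\|_2+r^\sigma\|g\|_\sigma\big)\qquad(0<r\le q), \tag{14}
$$

$$
\|g\|_\infty\le Cr^{-d/2}\big(\|g\|_2+r^\sigma\|g\|_\sigma\big)\qquad(0<r\le1). \tag{15}
$$

*Proof* Put $r_j:=2^{-j}r$ and write $g=\sum_{j\ge0}g_j$ in $L^2$, where $g_0:=\Pi_{1/r}g$ and $g_j:=(\Pi_{1/r_j}-\Pi_{1/r_{j-1}})g$. Then $g_j=P_{r_j^2/2}v_j$, where $v_j:=e^{r_j^2\mathcal D/2}g_j$ satisfies $\|v_j\|_2\le\sqrt e\,\|g_j\|_2$. Thus $g_j$ is continuous, and (11), Lemma 2 and (6) give

$$
|z_{\mathbf a}(g_j)|\le C|\mathbf a|_{r_j}\|g_j\|_2\le C2^{jd/2}|\mathbf a|_r\|g_j\|_2.
$$

We have $\|g_0\|_2\le\|g\|_2$, and $\|g_j\|_2\le C2^{-j\sigma}r^\sigma\|g\|_\sigma$ for $j\ge1$ by (13). Since $\sigma>d/2$, these bounds are summable.

For a single point $x$ with coefficient $1$, we have $q=1$ and $|\mathbf a|_r\le Cr^{-d/2}$, uniformly in $x$. Hence $\sum_jg_j$ converges uniformly, which proves continuity and (15). Summation for general $\mathbf a$ gives (14). □

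The continuous representative is unique because balls have positive measure. By (15) with $r=1$, we have $\|g\|_\infty\le C\|g\|_\sigma$. So for each $x$ there is $K_x\in\mathcal B$ with $g(x)=(g,K_x)_\sigma$ for all $g\in\mathcal B$, and $K(x,y):=(K_y,K_x)_\sigma$ is the reproducing kernel.

A *cut-off* is any Borel function $\chi:[0,\infty)\to[0,1]$. It defines a truncated kernel

$$
K^\chi(x,y):=\big(\chi(\sqrt{\mathcal D})K_y\big)(x)=\big(\chi(\sqrt{\mathcal D})K_y,K_x\big)_\sigma ,
$$

which is symmetric and continuous in each variable.

**Proposition 1** *The function $K^\chi$ is the integral kernel of $(\chi/w)(\sqrt{\mathcal D})$. For $\chi_L:=\phi(b^{-L}\cdot)$, we have $K^{\chi_L}\to K$ pointwise as $L\to\infty$.*

*Proof* For $v\in L^2$, the function $F:=(\chi/w)(\sqrt{\mathcal D})v$ lies in $\mathcal B$, and (12) gives $F(x)=(F,K_x)_\sigma=(v,\chi(\sqrt{\mathcal D})K_x)_2$. Since $\chi_L\to1$ pointwise, dominated convergence gives $\chi_L(\sqrt{\mathcal D})K_y\to K_y$ in $\mathcal B$. □

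In [8], the term $b^{-2\sigma\ell}\boldsymbol S^{(\ell;\sigma)}$ of the kernel series is the continuous integral kernel belonging to the multiplier $(\chi_\ell-\chi_{\ell-1})/w$, with $\chi_{-1}:=0$. Hence $K^{\chi_L}$ is exactly the partial sum $K^{(\sigma,L)}$, and Proposition 1 is the series representation of [8, Proposition 2].

For $\mathbf a\in\mathbb R^N$, put $s_{\mathbf a}:=\sum_na_nK_{x_n}$, and let $A^\chi:=(K^\chi(x_n,x_m))_{n,m}$. Then

$$
z_{\mathbf a}(g)=(s_{\mathbf a},g)_\sigma,\qquad \mathbf a^TA^\chi\mathbf a=\big(\chi(\sqrt{\mathcal D})s_{\mathbf a},s_{\mathbf a}\big)_\sigma. \tag{16}
$$

## 4 A sampling inequality

We smooth $f$ by the operator $\mathrm{Id}-(\mathrm{Id}-P_t)^k$, a classical device of semigroup approximation [3].

**Proposition 2** *For all $X_N$ and all $f\in\mathcal B$,*

$$
\|f\|_\infty\le Ch^{\sigma-d/2}\|f\|_\sigma+2\max_n|f(x_n)|.
$$

*Proof* Let $k:=\lceil\sigma/2\rceil$. For $0<r\le1$, put $v:=(\mathrm{Id}-P_{r^2/k})^kf$. Since

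$$
0\le(1-e^{-r^2\xi^2/k})^k\le\min\{1,(r\xi)^\sigma\},
$$

we have $\|v\|_\sigma\le\|f\|_\sigma$ and $\|v\|_2\le Cr^\sigma\|f\|_\sigma$. By (15), $\|v\|_\infty\le Cr^{\sigma-d/2}\|f\|_\sigma$.

Suppose that $r\ge\sqrt k\,h$. Given $x\in M$, choose $x_n$ with $\rho(x,x_n)\le h$, and apply (10) to each term of

$$
f-v=\sum_{j=1}^k(-1)^{j+1}\binom kjP_{jr^2/k}f .
$$

This gives a constant $C_1$ such that

$$
|f(x)|\le|f(x_n)|+Cr^{\sigma-d/2}\|f\|_\sigma+C_1(h/r)^{\alpha_H}\|f\|_\infty.
$$

Fix $\Lambda\ge\sqrt k$ with $C_1\Lambda^{-\alpha_H}\le1/2$. If $0<h\le1/\Lambda$, set $r=\Lambda h$, take the supremum over $x$, and absorb the last term, which is finite. If $h>1/\Lambda$, the claim follows from $\|f\|_\infty\le C\|f\|_\sigma$. If $h=0$, then $X_N=M$ and the claim is trivial. □

## 5 Truncation of the kernel

**Proposition 3** *There is a constant $C_0$ such that, for all $X_N$, all $\mathbf a\in\mathbb R^N$ and every cut-off $\chi$ that equals $1$ on $[0,C_0/q]$,*

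$$
c\,q^{2\sigma}|\mathbf a|_{\theta q}^2\le\|s_{\mathbf a}\|_\sigma^2\le2\,\mathbf a^TA^\chi\mathbf a. \tag{17}
$$

*Proof* Put $r:=\theta q$, $s:=s_{\mathbf a}$ and $u:=u_{\mathbf a,r}$. Since $(1+\xi)^\sigma e^{-r^2\xi^2/2}\le Cr^{-\sigma}$, we obtain from (11), (16) and (12)

$$
\|u\|_2^2=z_{\mathbf a}(P_{r^2/2}u)=(s,P_{r^2/2}u)_\sigma\le Cr^{-\sigma}\|s\|_\sigma\|u\|_2.
$$

The lower bound of Lemma 2 now gives $|\mathbf a|_r\le Cr^{-\sigma}\|s\|_\sigma$, which is the first inequality.

Next, let $R\ge1/r$ and $\tau:=s-\Pi_Rs$. We apply (14) at the scale $1/R$ together with (13), then (6), and then the bound just proved:

$$
\begin{aligned}
\|\tau\|_\sigma^2=(s,\tau)_\sigma=z_{\mathbf a}(\tau)&\le C|\mathbf a|_{1/R}\,R^{-\sigma}\|\tau\|_\sigma\\
&\le C(rR)^{d/2}|\mathbf a|_r\,R^{-\sigma}\|\tau\|_\sigma
\le C(rR)^{d/2-\sigma}\|s\|_\sigma\|\tau\|_\sigma.
\end{aligned}
$$

Take $R=C_0/q$, so that $rR=\theta C_0$. Since $\sigma>d/2$, a sufficiently large $C_0$ gives $\|\tau\|_\sigma^2\le\frac12\|s\|_\sigma^2$. As $\chi\ge\mathbf 1_{[0,R]}$, (16) yields

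$$
\mathbf a^TA^\chi\mathbf a\ge\|\Pi_Rs\|_\sigma^2=\|s\|_\sigma^2-\|\tau\|_\sigma^2\ge\tfrac12\|s\|_\sigma^2 .\qquad\square
$$

*Remark 1* The stability estimates of [8, Propositions 7 and 8] can be read off from (17). Its second inequality, with $\chi=\mathbf 1_{[0,C_0/q]}$, and (12) give the Bernstein inequality $\|s_{\mathbf a}\|_\sigma\le Cq^{-\sigma}\|s_{\mathbf a}\|_2$. Its first inequality shows that the smallest eigenvalue of $(K(x_n,x_m))_{n,m}$ is at least $cq^{2\sigma}/\max_nV(x_n,q)$.

## 6 Regularized reconstruction

**Theorem 1** *Assume (4) and (7)–(9), and let $\sigma>d/2$. There are constants $C_0$ and $C$ for which the following holds. Let $X_N\subset M$ be finite, and let $\chi$ be a cut-off that equals $1$ on $[0,C_0/q]$. Let $\varepsilon\ge0$ and $\alpha>N\varepsilon$, and suppose that*

$$
|K_\varepsilon(x,x_n)-K^\chi(x,x_n)|\le\varepsilon\qquad\text{for all }x\in M\text{ and }1\le n\le N.
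$$

*Then, for every $f\in\mathcal B$ and $\mathbf y=f|_{X_N}$, the system in (1) has a unique solution. The function $\hat g_\varepsilon$ satisfies (3), and it satisfies (2) with $\tilde C=5+\varepsilon$.*

*Proof* Write the system matrix as $A^\chi+E+\alpha\,\mathrm{Id}$ and put $\beta:=\alpha-N\varepsilon>0$. The entries of $E$ are at most $\varepsilon$ in modulus, so its spectral norm is at most $N\varepsilon$. By (17),

$$
\mathbf a^T(A^\chi+E+\alpha\,\mathrm{Id})\mathbf a\ge\tfrac12\|s_{\mathbf a}\|_\sigma^2+\beta|\mathbf a|^2\qquad\text{for all }\mathbf a\in\mathbb R^N.
$$

Hence the system has a unique solution $\mathbf c$, and $|\mathbf c|\le|\mathbf y|/\beta$. Taking $\mathbf a=\mathbf c$ and using (16), we find

$$
\tfrac12\|s_{\mathbf c}\|_\sigma^2+\beta|\mathbf c|^2\le\mathbf c^T\mathbf y=(s_{\mathbf c},f)_\sigma\le\|s_{\mathbf c}\|_\sigma\|f\|_\sigma. \tag{18}
$$

The right-hand side is at most $\frac12\|s_{\mathbf c}\|_\sigma^2+\frac12\|f\|_\sigma^2$. Thus (18) gives both

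$$
\|s_{\mathbf c}\|_\sigma\le2\|f\|_\sigma\qquad\text{and}\qquad\sqrt\beta\,|\mathbf c|\le\|f\|_\sigma. \tag{19}
$$

Let $g:=\chi(\sqrt{\mathcal D})s_{\mathbf c}=\sum_nc_nK^\chi(\cdot,x_n)$. Then

$$
\|f-g\|_\sigma\le3\|f\|_\sigma,\qquad\big|(f-g)|_{X_N}\big|=|E\mathbf c+\alpha\mathbf c|\le2\alpha|\mathbf c|,\qquad\|g-\hat g_\varepsilon\|_\infty\le\sqrt N\varepsilon|\mathbf c|\le\alpha|\mathbf c|.
$$

Proposition 2, applied to $f-g$, now yields

$$
\|f-\hat g_\varepsilon\|_\infty\le Ch^{\sigma-d/2}\|f\|_\sigma+5\alpha|\mathbf c|. \tag{20}
$$

Together with (19), this proves (3).

To obtain (2), let $T$ denote its last term. For $\tilde C=5+\varepsilon$ we have $\beta+\tilde CN=\alpha+5N$, and so

$$
T=\sqrt N\varepsilon\,\frac{\beta+\tilde CN}{\alpha}\,\frac{|\mathbf y|}\beta\ge\sqrt N\varepsilon\Big(1+\frac{5N}\alpha\Big)|\mathbf c|.
$$

If $\alpha\le1$, then (19) gives

$$
5\alpha|\mathbf c|=5\beta|\mathbf c|+5N\varepsilon|\mathbf c|\le5\sqrt\alpha\,\|f\|_\sigma+T,
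$$

and (2) follows from (20). If $\alpha>1$, then

$$
\|f-\hat g_\varepsilon\|_\infty\le C\|f-g\|_\sigma+\sqrt N\varepsilon|\mathbf c|\le C\sqrt\alpha\,\|f\|_\sigma+T.\qquad\square
$$

*Remark 2* Theorem 1 with $\chi=\chi_L$ and $\varepsilon=\varepsilon_{\max}$ contains [8, Theorem 9]. We check the three points at which the formulations differ.

(i) *The truncation level.* In [8, Section 6] it is assumed that $\mu(M)<\infty$. Then $M$ is bounded, since by (4) it cannot contain infinitely many disjoint unit balls. With $D:=\max\{1,\operatorname{diam}M\}$, we have $q_{X_N}\le Dq$. The condition $L\ge\log_b(C_0D/q_{X_N})$ therefore ensures that $\chi_L=1$ on $[0,C_0/q]$.

(ii) *The kernel error.* In [8] the bound $\varepsilon_{\max}$ is stated on $X_N\times X_N$ and used on $M\times X_N$; see (116) there. We have stated it as it is used. Without a bound away from $X_N$, the values of $\hat g_\varepsilon$ there would be arbitrary.

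(iii) *The constant $\tilde C$.* In [8, (115)] it is a bound for $|K_\varepsilon|$, so it also depends on $\varepsilon$ when $\varepsilon$ is large. Here $\tilde C\le6$ for $\varepsilon\le1$. Some dependence is unavoidable as $\varepsilon\to\infty$. Indeed, take $N=1$, $f(x_1)\ne0$, $K_\varepsilon=K^\chi-\varepsilon$ and $\alpha=\varepsilon+1$. Then $|\hat g_\varepsilon(x_1)|$ grows like $\varepsilon$, whereas the right-hand side of (2) with fixed $\tilde C$ is $O(\sqrt\varepsilon)$.

The same computation gives the results for exactly evaluated kernels, [8, Theorems 7 and 8].

**Corollary 1** *Let $R\ge C_0/q$, let $\chi$ be a cut-off that equals $1$ on $[0,R]$, and let $f\in\mathcal B$.*

*(a) For $K_\varepsilon=K^\chi$ and any $\alpha\ge0$, the scheme (1) defines a unique function $g$, and*

$$
\|f-g\|_\infty\le C\big(h^{\sigma-d/2}+\sqrt\alpha\big)\|f\|_\sigma.
$$

*If $\chi=\mathbf 1_{[0,R]}$, then $g$ minimizes $J(v):=\sum_n(v(x_n)-y_n)^2+\alpha\|v\|_\sigma^2$ over $\Sigma_{[0,R]}$.*

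*(b) There is $f_R\in\Sigma_{[0,R]}$ with $f_R=f$ on $X_N$ and $\|f-f_R\|_\sigma\le3\operatorname{dist}_{\mathcal B}(f,\Sigma_{[0,R]})$.*

*Proof* (a) By (17), $A^\chi$ is positive definite. So the system is uniquely solvable also for $\alpha=0$, and (18)–(20) hold with $E=0$ and $\beta=\alpha\ge0$. This gives the estimate.

If $\chi=\mathbf 1_{[0,R]}$, then $g=\Pi_Rs_{\mathbf c}$ and $g|_{X_N}-\mathbf y=-\alpha\mathbf c$. For $v\in\Sigma_{[0,R]}$ it follows that

$$
\sum_n(g(x_n)-y_n)v(x_n)+\alpha(g,v)_\sigma=-\alpha z_{\mathbf c}(v)+\alpha z_{\mathbf c}(v)=0.
$$

Since $J$ is convex, $g$ is a minimizer.

(b) Apply the scheme to $f-\Pi_Rf$, with $\alpha=0$ and $\chi=\mathbf 1_{[0,R]}$. By (19), it produces an interpolant $g\in\Sigma_{[0,R]}$ with $\|g\|_\sigma\le2\|f-\Pi_Rf\|_\sigma$. Take $f_R:=\Pi_Rf+g$. □

**Corollary 2** *In Theorem 1, let $\alpha=h^{2\sigma-d}$ and $\varepsilon\le h^{2\sigma-d}/(2N)$. Then*

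$$
\|f-\hat g_\varepsilon\|_\infty\le Ch^{\sigma-d/2}\|f\|_\sigma.
$$

*Proof* Insert $\alpha-N\varepsilon\ge\alpha/2$ into (3). □

For the same rate, [8, Corollary 2] takes $\varepsilon$ of order $h^{5(\sigma-d/2)}/N^2$ and also assumes convergence of the empirical norms of $f$.

## 7 Concluding remarks

The estimate (2) follows from the sampling inequality of Proposition 2 and the matrix inequality (17), and both come from Lemma 2. Because the truncation argument takes place in Hilbert spaces, the cut-off need not be smooth. Reverse doubling, finiteness of $\mu(M)$ and the lower bound on $b$ imposed in [8, Section 5] are not needed for Theorem 1.

The paper [8] also contains sampling inequalities for general spaces $\mathcal B^\sigma_{p,q}(M;\mathcal D)$ and a discussion of statistical learning. Only the Hilbert space case of those inequalities enters (2), and we have not treated the rest.
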